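# Symmetrization for an Optimal Control Problem Governed by a Kirchhoff-Type Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the ball is the best domain of given volume for the optimal control of a Kirchhoff-type obstacle problem. Schwarz symmetrization of the control cannot decide this, since it may shrink the state by an arbitrarily large factor. We construct another symmetrization. Given a bounded open set $\Omega\subset\mathbb R^N$, $N\ge2$, and $v\in H_0^1(\Omega)$ with $\Delta v\in L^q(\Omega)$, $q>2N/(N+2)$, it produces one radial function that is more concentrated than $v$, has a less concentrated Laplacian, and has no larger $L^p$ gradient norm for any $p\ge2$. This fails for every $1<p<2$. By the same method, the ball and radially nonincreasing controls are shown to be optimal for a convex control cost, a convex reward of the deflection away from the obstacle, and control classes closed under majorization. Here the nonlinearity must equal a constant $\rho\ge0$ on negative states, and either the obstacle is zero, or $\rho=0$ and the Kirchhoff coefficient is nondecreasing. For convex obstacles above a given positive height, a continuous nondecreasing coefficient and no nonlinearity, we also find the least load amplitude that produces a contact set of prescribed measure.

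## 1. Introduction

Throughout, $\Omega\subset\mathbb R^N$ ($N\ge2$) is a bounded open set of measure $m$, and $B$ is the ball of measure $m$ centered at the origin. We fix $2N/(N+2)<q<\infty$ and write $\|u\|=\|\nabla u\|_{L^2}$ and $u_\pm=\max\{\pm u,0\}$. Given a measurable obstacle $\psi:\mathbb R^N\to[0,\infty)$, put

$$\mathcal K_\psi=\{u\in H_0^1(\Omega):u\le\psi\text{ a.e.}\}.$$

Let $h:[0,\infty)\to(0,\infty)$. For a control $w\in L^q(\Omega)$, denote by $S_\Omega(w)$ the set of all $u\in\mathcal K_\psi$ such that

$$h(\|u\|)\int_\Omega\nabla u\cdot\nabla(z-u)\,dx\ge\int_\Omega(f(x,u)-w)(z-u)\,dx,\quad\forall z\in\mathcal K_\psi.\tag{1}$$

We study the problem

$$(\mathcal P_\Omega)\quad\inf_{w\in\mathcal U_\Omega,\ u\in S_\Omega(w)}J_\Omega(w,u),\qquad J_\Omega(w,u)=\int_\Omega l(|w|)\,dx-\int_\Omega\Phi(u_-)\,dx,\tag{2}$$

where $l$ and $\Phi$ are convex and nondecreasing. The model coefficient is $h(t)=a+bt^2$. It describes a membrane whose tension grows as it is stretched, and (2) asks for a large deflection at a small price.

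Wang, Wu, and Zhou [1] considered optimal control problems governed by inequalities of this form, and studied the multiplicity of states and the existence of an optimal pair. We ask about the shape of the optimum. *Among all domains of measure $m$, is the value of $(\mathcal P_\Omega)$ smallest for the ball, and can the optimal control be taken radial?*

For constant $h$, such questions are answered by Talenti's comparison theorem [2]: replacing $w$ by its Schwarz symmetrization increases the state. Bandle and Mossino [3], Maderna and Salsa [4], and Alvino et al. [5] developed this theory for variational inequalities and their contact sets. Alvino, Lions, and Trombetti [6] treated optimization over rearrangements, and recent stability results are in [7]. For Kirchhoff problems the comparison fails (Example 1), because a concentrated load raises $\|u\|$ and stiffens the membrane. One needs a symmetrization that controls the gradient and the Laplacian together. The Schwarz symmetrization of the state controls only the gradient, and Talenti's comparison function controls only the Laplacian.

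Several second-order substitutes are known. Cianchi [8] proved a second-order Pólya–Szegő principle, up to constants. Some quadratic energies can be reduced to cooperative systems; see [9]. The Fourier rearrangement of Lenzmann and Sok [10] on $\mathbb R^N$ lowers the $L^2$ norms of $\nabla v$ and $\Delta v$, and raises $\|v\|_{L^r}$ for even integers $r$. Closest to our work is the symmetrization of Ignat, Nahon, and Nguyen [11] on a ball. It preserves $\|v\|$, lowers $\|\nabla v\|_{L^p}$ for $p>2$, and raises $\|v\|_{L^r}$ for $r\le2$. It also lowers $\|\Delta v\|_{L^2}$ for $N\ge5$, under a boundary condition on $\nabla v$.

Our aim is first to obtain a symmetrization on arbitrary bounded open sets that handles all Lebesgue norms of $v$ and $\Delta v$, and all $L^p$ norms of $\nabla v$ with $p\ge2$, simultaneously and with constant one. Unlike those of [10, 11], it preserves neither $\|v\|_{L^2}$ nor clamped boundary conditions. We then answer the question above affirmatively, under the hypotheses of Section 2. When $\psi=0$ the coefficient $h$ is arbitrary, so the state need not be unique. To our knowledge, both results are new.

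Section 2 lists the tools and hypotheses. Section 3 constructs the symmetrization (Theorem 4) and shows that the restriction $p\ge2$ is sharp. Section 4 treats $(\mathcal P_\Omega)$ (Theorems 5 and 6), and then the problem of pressing the membrane onto a convex obstacle (Theorem 7).

## 2. Preliminary

Functions are extended by zero. Let $\omega_N$ be the volume of the unit ball. We describe radial functions by the variable $s=\omega_N|x|^N$. The decreasing rearrangement of $|g|$ on $(0,\infty)$ is $g^*$, and $g^\sharp(x)=g^*(s)$.

**Definition 1.** We write $g\prec G$ if $\int_0^\tau g^*\,ds\le\int_0^\tau G^*\,ds$ for all $\tau>0$.

**Definition 2.** The control classes $\mathcal U_\Omega\subset L^q(\Omega)$ and $\mathcal U_B\subset L^q(B)$ are *closed under majorization* if $\mathcal U_B$ contains every $\hat w\ge0$ on $B$ that satisfies $\hat w\prec w$ for some $w$ in $\mathcal U_\Omega$ or $\mathcal U_B$.

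Examples are the classes defined by $\|w\|_{L^q}\le\Lambda$, or by $0\le w\le\Lambda$ and $\int w\le\Lambda'$.

**Theorem 1** (see [14, 15]).

(1) *If $g\prec G$, then $\int\Phi(|g|)\le\int\Phi(|G|)$ for every convex nondecreasing $\Phi$ with $\Phi(0)=0$, and $\|g\|_{L^r}\le\|G\|_{L^r}$ for $1\le r\le\infty$.*

(2) (Pólya–Szegő) *If $v\in H_0^1(\Omega)$, then $v^\sharp\in H_0^1(B)$ and $\|\nabla v^\sharp\|_{L^p}\le\|\nabla v\|_{L^p}$ for $1<p\le\infty$.*

(3) (Brothers–Ziemer) *If also $v\ge0$, $\|v^\sharp\|=\|v\|$, and $\nabla v^\sharp\ne0$ a.e. on $\{0<v^\sharp<\operatorname{ess\,sup}v\}$, then $v$ is a translate of $v^\sharp$.*

**Theorem 2** (Fan [16]). *Let $\{\Theta_i\}$ be a family of continuous convex functions on a nonempty compact convex subset $\mathcal C$ of a normed space. Suppose that each finite combination of them with nonnegative coefficients is nonpositive somewhere on $\mathcal C$. Then there is a point of $\mathcal C$ at which all $\Theta_i$ are nonpositive.*

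**Theorem 3** ([17, Theorem 1.1]). *If $y\in L^1_{\rm loc}(\Omega)$ and $\Delta y$ is a locally finite measure, then the absolutely continuous part of $\Delta y$ vanishes a.e. on $\{y=0\}$.*

The perimeter of a ball of volume $s$ is the concave increasing function

$$P(s)=N\omega_N^{1/N}s^{1-1/N}.$$

Put $d\nu=P^{-2}ds$. Let $0<M\le\infty$, where $M=\infty$ is allowed only if $N\ge3$. The space $X_M=L^2((0,M),\nu)$ has inner product $(\cdot,\cdot)_\nu$ and norm $|\cdot|_\nu$. It contains the functions $\phi_\tau(s)=\min\{s,\tau\}$. It also contains $s\mapsto\int_0^sg^*$ for $g\in L^q(\Omega)$, because this function is bounded and is $O(s^{1-1/q})$.

For $F\in X_M$, define $V_F(x)=\int_s^MF\,d\nu$ on the centered ball of volume $M$. Then $V_F$ belongs to $H_0^1$ of that ball, or to $D^{1,2}(\mathbb R^N)$ if $M=\infty$, and

$$|\nabla V_F|=|F|/P,\qquad\|V_F\|=|F|_\nu,\qquad\int_0^\tau V_F^*\,ds=(F,\phi_\tau)_\nu\ \text{ if }F\ge0.\tag{3}$$

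If $F$ is absolutely continuous and $F(0)=0$, integration by parts gives

$$-\Delta V_F=F'(s).\tag{4}$$

For $v\in H_0^1(\Omega)$ we have $v^\sharp=V_{F_v}$, where $F_v=-P^2(v^*)'\ge0$.

The function $f:\mathbb R^N\times\mathbb R\to\mathbb R$ is Carathéodory, with $|f(x,t)|\le C(1+|t|^{\sigma-1})$ for some $1\le\sigma<2^*$. Here $2^*=2N/(N-2)$, or $\infty$ if $N=2$. For $(\mathcal P_\Omega)$ we use two hypotheses.

**(H)** There is a constant $\rho\ge0$ with $f(x,t)=\rho$ for $t\le0$, and one of the following holds:

- (H₁) $\psi\equiv0$;
- (H₂) $\rho=0$ and $h$ is nondecreasing.

**(J)** The functions $l,\Phi:[0,\infty)\to[0,\infty)$ are convex and nondecreasing, $l(0)=\Phi(0)=0$, $l(t)\le C(1+t^q)$, and $\Phi(t)\le C(1+t^\sigma)$.

*Remark 1.* Under (H₁), a pressure $\rho$ holds the membrane against a flat support, and the control pulls it away. Case (H₂) allows any obstacle $\psi\ge0$, and nonlinearities of the kind considered in [1], such as $f=\min\{t_+^2,t_+^{1/2}\}$.

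## 3. A Symmetrization Controlling the Gradient and the Laplacian

By a *truncation* of $v\ge0$ we mean $T=\min\{(v-t_2)_+,t_1-t_2\}$ with $0\le t_2\le t_1<\infty$. The first proposition is the classical differential inequality of [2–4], in the form we need. Deriving it from the Pólya–Szegő inequality is an idea of Lions [18].

**Proposition 1.** *Let $0\le v\in H_0^1(\Omega)$, $0\le g\in L^q(\Omega)$, and $\rho\ge0$. Let $E\subset\Omega$ be a possibly empty set of measure $c$ on which $v=\operatorname{ess\,sup}v$. Suppose that every truncation of $v$ satisfies*

$$\|T\|^2\le\int_{\Omega\setminus E}(g-\rho)T\,dx.\tag{5}$$

*Put $W(s)=\int_0^{(s-c)_+}(g^*-\rho)$. Then*

$$0\le F_v\le W_+\ \text{ a.e. on }(0,m),\qquad|F_v|_\nu\le\|v\|\le|W_+|_\nu,\tag{6}$$

*with norms taken in $X_m$.*

*Proof.* Let $\mu(t)=|\{v>t\}|$. For $0\le t<\operatorname{ess\,sup}v$, the set $\{v>t\}\setminus E$ has measure $\mu(t)-c$. So the integral of $g-\rho$ over it is at most $W(\mu(t))$.

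Fix $0<s_1<s_2\le m$ and take $t_i=v^*(s_i)$. Theorem 1(2), (5), and the layer-cake formula give

$$\int_{s_1}^{s_2}F_v^2\,d\nu=\|T^\sharp\|^2\le\|T\|^2\le\int_{t_2}^{t_1}W(\mu(t))\,dt=\int_{s_1}^{s_2}WF_v\,d\nu.\tag{7}$$

In the last step we substituted $t=v^*(s)$. This is legitimate because $v^*$ is absolutely continuous on $[s_1,s_2]$, and $\mu(v^*(s))=s$ wherever $(v^*)'(s)<0$.

Since the interval is arbitrary, $F_v^2\le WF_v$ a.e., and hence $F_v\le W_+$. Taking $s_2=m$ and $s_1\to0$ in (7) yields

$$|F_v|_\nu^2\le\|v\|^2\le(W,F_v)_\nu\le|W_+|_\nu^2.\qquad\square$$

By (4), a concave $F$ corresponds to a radially nonincreasing load. The main step is to replace $F_v$ by a concave function under the same bound.

**Proposition 2.** *Let $\rho\ge0$. Let $W\in X_M$ be nonnegative and concave, with $W(0+)=0$ and $W(s)+\rho s$ nondecreasing. Put*

$$\mathcal C=\{F:\ F\text{ is concave on }(0,M),\ 0\le F\le W,\ F(s)+\rho s\text{ is nondecreasing}\}.$$

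*For every measurable $F_0$ with $0\le F_0\le W$, there is $F\in\mathcal C$ such that*

$$(F_0-F,\phi_\tau)_\nu\le0,\quad\forall\tau>0,\tag{8}$$

$$\int_0^M\big[(F/P-t)_+^2-(F_0/P-t)_+^2\big]ds\le0,\quad\forall t\ge0,\tag{9}$$

$$|F|_\nu^2+|F-F_0|_\nu^2-|F_0|_\nu^2\le0.\tag{10}$$

*Proof.* The set $\mathcal C$ is convex and contains $W$. Its elements are locally equi-Lipschitz on $(0,M)$, so every sequence in $\mathcal C$ has a subsequence converging pointwise to an element of $\mathcal C$. By dominated convergence, $\mathcal C$ is compact in $X_M$.

The left sides of (8)–(10) are continuous convex functions of $F\in X_M$. Let $\Theta$ be a finite combination of them, with coefficients $\alpha_i\ge0$ for (8) at $\tau_i$, $\beta_j\ge0$ for (9) at $t_j$, and $\gamma\ge0$ for (10). By Theorem 2, it suffices to find $F\in\mathcal C$ with $\Theta(F)\le0$. For $y\ge0$, set

$$\phi=\sum_i\alpha_i\phi_{\tau_i},\qquad A(y)=\gamma y^2+\sum_j\beta_j(y-t_j)_+^2,\qquad e(s,y)=A\Big(\frac y{P(s)}\Big)-\frac{\phi(s)y}{P(s)^2}.$$

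Then

$$\Theta(F)=\int_0^M\Big[e(s,F)-e(s,F_0)+\gamma\frac{(F-F_0)^2}{P^2}\Big]ds.\tag{11}$$

If $A\equiv0$, take $F=W$. Otherwise, $A'$ is nonnegative, convex and piecewise linear, with $A'(0)=0$. Therefore

$$A'(y)=\max\{0,\ k_1y-\xi_1,\dots,k_ny-\xi_n\}$$

for some $n\ge1$, $k_i>0$ and $\xi_i\ge0$. It follows that $e(s,\cdot)$ is nonincreasing on $[0,Y(s)]$ and increasing on $[Y(s),\infty)$, where

$$Y(s)=\min_{1\le i\le n}\frac{\phi(s)+\xi_iP(s)}{k_i}.\tag{12}$$

Both $\phi$ and $P$ are nonnegative, nondecreasing and concave, so $Y$ has these properties too. Hence $F=\min\{W,Y\}$ belongs to $\mathcal C$.

For every $s$, the number $F(s)$ minimizes $e(s,\cdot)$ on $[0,W(s)]$, and this interval contains $F_0(s)$. Since $e(s,y)-\gamma y^2/P^2$ is convex in $y$, we obtain

$$e(s,F_0)\ge e(s,F)+\gamma(F_0-F)^2/P^2.$$

By (11), $\Theta(F)\le0$. □

Every $F\in\mathcal C$ is absolutely continuous on bounded intervals, with $F(0)=0$. Indeed, $F+\rho s$ is concave and nondecreasing, and $0\le F\le W$.

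**Theorem 4.** *Let $v\in H_0^1(\Omega)$ with $\Delta v\in L^q(\Omega)$. There is $V\in H_0^1(B)$ such that $V$ and $-\Delta V$ are nonnegative and radially nonincreasing, and*

$$v\prec V,\qquad\Delta V\prec\Delta v,\tag{13}$$

$$\|\nabla V\|_{L^p}\le\|\nabla v\|_{L^p}\quad\text{for all }2\le p\le\infty.\tag{14}$$

*The same holds with (14) replaced by $\|V\|=\|v\|$. If $N\ge3$, both statements also hold with $H_0^1(B)$ replaced by $D^{1,2}(\mathbb R^N)$. Each Laplacian is taken in the open set on which the function is defined.*

*Proof.* Let $T$ be a truncation of $|v|$. Testing $-\Delta v$ with $T\operatorname{sign}v\in H_0^1(\Omega)$ gives (5) for $|v|$, with $g=|\Delta v|$, $\rho=0$ and $E=\emptyset$. Thus $0\le F_v\le W$, where $W(s)=\int_0^s(\Delta v)^*$.

Apply Proposition 2 with $F_0=F_v$, and with $M=m$ or $M=\infty$. Put $V=V_F$. By (4), $-\Delta V=F'$ is nonnegative and nonincreasing. The bound $F\le W$ then says exactly that $\Delta V\prec\Delta v$. By (3) and (8), $v\prec V$.

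By (3), inequality (9) reads

$$\int(|\nabla V|-t)_+^2\,dx\le\int(|\nabla v^\sharp|-t)_+^2\,dx,\quad\forall t\ge0.$$

For $p=2$ take $t=0$, and for $p=\infty$ take $t=\|\nabla v^\sharp\|_{L^\infty}$ if it is finite. For $2<p<\infty$, integrate in $t$ using

$$y^p=\tfrac12p(p-1)(p-2)\int_0^\infty(y-t)_+^2\,t^{p-3}\,dt.$$

Together with Theorem 1(2), this proves (14).

Finally, $|F|_\nu\le\|v\|\le|W|_\nu$ by (6) and (10). So some $\widetilde F$ on the segment from $F$ to $W$ has norm $\|v\|$. Since $\widetilde F\in\mathcal C$ and $\widetilde F\ge F$, the function $V_{\widetilde F}$ proves the second statement. □

Theorem 4 and Theorem 1(1) immediately give the following consequence.

**Corollary 1.** *Let $N\ge3$, $2\le p\le\infty$, $1\le r\le\infty$, and $0<\theta<1$. Suppose that*

$$\|v\|_{L^r}\le K\|\nabla v\|_{L^p}^{\theta}\|\Delta v\|_{L^q}^{1-\theta}\tag{15}$$

*for all radial $v\in D^{1,2}(\mathbb R^N)$ with $\Delta v\in L^q(\mathbb R^N)$. Then (15) holds with the same $K$ on every bounded open set $\Omega$, for all $v\in H_0^1(\Omega)$ with $\Delta v\in L^q(\Omega)$.*

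Extension by zero does not prove this, since it may create a singular part of $\Delta v$ on $\partial\Omega$. For $N=3$, $p=q=2$, $r=\infty$, $\theta=1/2$ and $K=(2\pi)^{-1/2}$, the conclusion is Xie's inequality [12]; see also Li [13].

We next show that the range of $p$ cannot be enlarged, even if the requirements on $\Delta V$ are greatly weakened. The proof uses small holes to absorb flux, as in Cioranescu and Murat [19].

**Proposition 3.** *For each $1<p<2$, there are a bounded open set $\Omega$ and $v\in H_0^1(\Omega)$ with $\Delta v\in L^\infty(\Omega)$ such that no radially nonincreasing $V\in H_0^1(B)$ satisfies*

$$v\prec V,\qquad\|\Delta V\|_{L^1(B)}\le\|\Delta v\|_{L^1(\Omega)},\qquad\|\nabla V\|_{L^p}\le\|\nabla v\|_{L^p}.\tag{16}$$

*Proof.* Let $D$ be the unit ball. The functional

$$\mathcal E(y)=\frac1p\int_D|\nabla y|^p\,dx-\int_{\{|x|<1/2\}}y\,dx$$

has a unique minimizer $v_0$ in $W_0^{1,p}(D)$. It is positive and radially decreasing, and

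$$|\nabla v_0|^{p-1}=N^{-1}|x|^{1-N}\min\{|x|,1/2\}^N.$$

Since $1/(p-1)>1$, the function $g=-\Delta v_0$ is bounded, and $g<0$ for $1/2<|x|<1$.

Choose finite sums $\mu_n$ of positive point masses in $D$, with bounded total mass, converging weakly to $g_-\,dx$. Let $y_n$ be the Green potential of $g_+-\mu_n$ in $D$. The Green operator maps bounded sets of measures to relatively compact subsets of $W^{1,1}_0(D)$ [20]. So, along a subsequence, $y_n\to v_0$ and $\nabla y_n\to\nabla v_0$ in $L^1$ and a.e.

The functions $y_n$ are uniformly bounded above. Each tends to $-\infty$ at the atoms of $\mu_n$ and is $C^1$ elsewhere in $\overline D$. Thus $\Omega_n=\{y_n>0\}$ is open, $v_n=(y_n)_+$ is a Lipschitz function in $H_0^1(\Omega_n)$, and $-\Delta v_n=g_+$ in $\Omega_n$. In particular, $\|v_n\|^2=\int g_+v_n$ is bounded.

As $v_0>0$ in $D$, we have $|\Omega_n|\to|D|$ and $\nabla v_n\to\nabla v_0$ a.e. Because $p<2$, the $L^2$ bound and Vitali's theorem give $\nabla v_n\to\nabla v_0$ in $L^p$. Therefore $\mathcal E(v_n)\to\mathcal E(v_0)$.

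Suppose that each pair $(\Omega_n,v_n)$ admitted a function $V_n$ as in (16), on the centered ball $B_n\subset D$ of measure $|\Omega_n|$. The first and third conditions give $\mathcal E(V_n)\le\mathcal E(v_n)$. So $V_n$ is a minimizing sequence, and $V_n\rightharpoonup v_0$ in $W_0^{1,p}(D)$. Any $\eta\in C_c^\infty(D)$ with $|\eta|\le1$ is supported in $B_n$ for large $n$, whence

$$\int_Dv_0\Delta\eta\,dx=\lim_{n\to\infty}\int_{B_n}\eta\,\Delta V_n\,dx\le\int_Dg_+\,dx.$$

Thus $\int|g|\le\int g_+$, which contradicts $g_-\not\equiv0$. □

## 4. Symmetry of Optimal Controls for the Kirchhoff-Type Variational Inequality

We begin by showing that Talenti's comparison fails for (1), even up to a constant factor.

**Example 1.** Let $\Omega=B$, $\psi=0$, $f=0$, and $h(t)=a+bt^2$ with $a,b>0$. For radial $w\ge0$, put $G(s)=\int_0^sw$. Freezing the coefficient in (1) shows that the unique state is $u=-V_G/h(t)$, where $th(t)=|G|_\nu$. Hence

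$$\|u\|_{L^1}=\frac1{h(t)}\int_0^msG\,d\nu.$$

Take $w_\varepsilon=\varepsilon^{-1}\chi_{\{m/2<s<m/2+\varepsilon\}}$ and let $\varepsilon\to0$. Then $|G|_\nu$ stays bounded, and $\|u\|_{L^1}$ stays bounded away from zero. For $w_\varepsilon^\sharp=\varepsilon^{-1}\chi_{\{s<\varepsilon\}}$, however, $G\le1$ and $|G|_\nu^2\ge\nu((\varepsilon,m))\to\infty$. Since $\int_0^ms\,d\nu<\infty$, the corresponding states tend to zero in $L^1$.

The remedy is to choose a radial control whose state has exactly the energy of $u_-$.

**Theorem 5.** *Assume (H). Let $w\in L^q(\Omega)$ and $u\in S_\Omega(w)$. There are a nonnegative, radially nonincreasing $\hat w\in L^q(B)$ and a radial state $\hat u\in S_B(\hat w)$ such that*

$$\hat u\le0,\qquad\hat w\prec w,\qquad u_-\prec\hat u_-,\qquad\|\hat u\|=\|u_-\|.\tag{17}$$

*Moreover, at least one of the following holds:*

(a) *$\int_\Omega\Phi(u_-)<\int_B\Phi(\hat u_-)$ for every strictly increasing $\Phi$ as in (J).*

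(b) *$u_-$ is a translate of $(u_-)^\sharp$. If $\rho=0$ and $u_-\ne0$, then also $\Omega$ is a ball up to a null set.*

*Proof.* Put $v=u_-$. If $v=0$, take $\hat w=\hat u=0$, which solves (1) by (H); then (b) holds. Assume now that $v\ne0$, and let $\kappa=h(\|v\|)$. In both cases of (H) we have $\kappa\le h(\|u\|)$.

*Step 1: the radial state.* For a truncation $T$ of $v$, the function $z=u+T$ belongs to $\mathcal K_\psi$. Also $f(x,u)=\rho$ wherever $T>0$. So (1) gives

$$\kappa\|T\|^2\le h(\|u\|)\|T\|^2\le\int_\Omega(|w|-\rho)T\,dx.$$

Proposition 1 therefore applies, with $E=\emptyset$ and the concave function

$$W(s)=\frac1\kappa\Big(\int_0^sw^*-\rho s\Big).$$

Let $M=\max\{s\in[0,m]:W(s)\ge0\}$. By (6), $M>0$ and $F_v=0$ on $(M,m)$.

Apply Proposition 2 on $(0,M)$, with $F_0=F_v$ and with $\rho/\kappa$ in place of $\rho$. Call the result $F_1$. By (6) and (10), $|F_1|_\nu\le\|v\|\le|W|_\nu$ in $X_M$. On the segment from $F_1$ to $W$ we can thus choose

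$$F\in\mathcal C,\qquad F\ge F_1,\qquad|F|_\nu=\|v\|.$$

If $M<m$, then $F(M-)=W(M)=0$. So in all cases $F$, extended by zero, is absolutely continuous on $[0,m]$. Put $\hat u=-V_F$. Then $\|\hat u\|=\|v\|$ and $v\prec V_{F_1}\le\hat u_-$.

*Step 2: the radial control.* Define $\hat w=(\kappa F'+\rho)\chi_{\{s<M\}}$. Since $F\in\mathcal C$, this function is nonnegative and nonincreasing. For $\tau\le M$,

$$\int_0^\tau\hat w\,ds=\kappa F(\tau)+\rho\tau\le\int_0^\tau w^*\,ds,$$

and the left side is constant for $\tau\ge M$. Hence $\hat w\prec w$, and in particular $\hat w\in L^q(B)$.

By (4), every $z\in H_0^1(B)$ with $z\le\psi$ satisfies

$$\kappa\int_B\nabla\hat u\cdot\nabla(z-\hat u)\,dx=\int_B(\rho-\hat w)(z-\hat u)\,dx-\rho\int_{\{M<s<m\}}z\,dx.$$

The last term, including its sign, is nonnegative under (H₁) and zero under (H₂). Since $\kappa=h(\|\hat u\|)$ and $f(x,\hat u)=\rho$, we conclude that $\hat u\in S_B(\hat w)$.

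*Step 3: the alternative.* If $|F_1|_\nu<\|v\|$, then $V_F\ge V_{F_1}$ and $V_F\ne V_{F_1}$. By Theorem 1(1),

$$\int\Phi(v)\le\int\Phi(V_{F_1})<\int\Phi(V_F)<\infty,$$

which is (a).

If $|F_1|_\nu=\|v\|$, then (6) and (10) force $F_v=F_1$ and $\|v^\sharp\|=\|v\|$. Being concave, nonnegative and nonzero, $F_v$ is positive on $(0,M)$. Theorem 1(3) shows that $v$ is a translate of $v^\sharp$. If $\rho=0$, then $M=m$. So $\{v>0\}$ is, up to null sets, a ball of measure $m$ contained in $\Omega$. This is (b). □

**Theorem 6.** *Assume (H) and (J), and let the control classes be nonempty and closed under majorization.*

(1) *We have $\inf(\mathcal P_B)\le\inf(\mathcal P_\Omega)$. The value $\inf(\mathcal P_B)$ is unchanged if one admits only radial states $u\le0$ and nonnegative, radially nonincreasing controls.*

(2) *If $\Phi$ is strictly increasing and an admissible pair on $\Omega$ has cost $\inf(\mathcal P_B)$, then its state satisfies alternative (b) of Theorem 5.*

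(3) *If $h$ is continuous, $\inf h>0$, and $\mathcal U_B$ is bounded, closed and convex in $L^q(B)$, then $(\mathcal P_B)$ has an optimal pair of the form described in part (1).*

*Proof.* Let $(w,u)$ be admissible on $\Omega$ or on $B$. The pair $(\hat w,\hat u)$ of Theorem 5 is admissible on $B$. By (17) and Theorem 1(1), its cost is no larger. If $\Phi$ is strictly increasing and (a) holds, its cost is strictly smaller. This proves the first two parts.

For the third we use the compactness argument of [1]. The pair $(0,0)$ is admissible, so there is a minimizing sequence $(w_n,u_n)$ of the stated form. Along it, $f(x,u_n)=\rho$. Testing (1) with $z=0$ bounds $\|u_n\|$.

Pass to a subsequence with $w_n\rightharpoonup w\in\mathcal U_B$ in $L^q$ and $u_n\rightharpoonup u\le0$ in $H_0^1$. Since $q'=q/(q-1)<2^*$, we have $u_n\to u$ in $L^{q'}$. Testing with $z=u$ gives $\limsup\|u_n\|\le\|u\|$, so $u_n\to u$ in $H_0^1$. Passing to the limit in (1) gives $u\in S_B(w)$.

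The first term of $J_B$ is weakly lower semicontinuous, and the second converges. Hence $(w,u)$ is optimal. Symmetry, sign and monotonicity pass to weak limits. □

We now let the control push the membrane toward the obstacle, and measure its success by the size of the contact set. Here we use the convexity of $\psi$, which is a standing assumption in [1].

**Lemma 1.** *Let $f\equiv0$ and let $\psi$ be convex. If $u\in S_\Omega(w)$ and $E=\{x\in\Omega:u=\psi\}$, then*

$$h(\|u\|)\int_\Omega\nabla u\cdot\nabla\eta\,dx\le\int_{\Omega\setminus E}|w|\eta\,dx\quad\text{for all }0\le\eta\in H_0^1(\Omega).\tag{18}$$

*Proof.* Testing (1) with $z=u-\eta$ shows that $h(\|u\|)\Delta u+|w|\ge0$ in distributions. Thus $\Delta u$ is a locally finite measure, with nonnegative singular part and with density at least $-|w|/h(\|u\|)$.

By convexity, $\Delta\psi$ is a nonnegative measure. Theorem 3, applied to $\psi-u$, shows that the densities of $\Delta u$ and $\Delta\psi$ agree a.e. on $E$. Therefore $-h(\|u\|)\Delta u\le|w|\chi_{\Omega\setminus E}$, and (18) follows by density. □

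**Theorem 7.** *Let $f\equiv0$, let $h$ be continuous and nondecreasing, and let $d>0$.*

(1) *Suppose that $\psi$ is convex, $\psi\ge d$ in $\Omega$, and $u\in S_\Omega(w)$ has a contact set of measure $c>0$. Let $g\in L^q(\Omega)$ with $g\ge|w|$. Then $c<m$, and there are $\theta\in(0,1]$ and $\delta\in(0,m-c]$ with the following property. On $B$, with the flat obstacle $d$, the annular control*

$$\hat w=-\theta\,g^*(s-c)\,\chi_{\{c<s<c+\delta\}}\tag{19}$$

*has a radial state whose contact set is the centered ball of measure $c$. In particular, $g=|w|$ gives $\hat w^*\le w^*$.*

(2) *Fix $0<c<m$. Among all bounded open sets $\Omega$ of measure $m$ and all convex obstacles with $\psi\ge d$ in $\Omega$, the least value of $\|w\|_{L^\infty}$ that produces a contact set of measure $c$ is*

$$\min_{0<\delta\le m-c}\frac d{I_1(\delta)}\,h\Big(\frac{d\sqrt{I_2(\delta)}}{I_1(\delta)}\Big),\qquad I_j(\delta)=\int_c^m\min\{s-c,\delta\}^j\,d\nu.\tag{20}$$

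*It is attained on $B$, with $\psi\equiv d$, by a constant load on an annulus.*

*Proof.* Put $\kappa=h(\|u\|)$ and $v=\min\{u_+,d\}$. On the contact set $E$, we have $v=d=\operatorname{ess\,sup}v$. Apply Lemma 1 to the truncations of $v$. Proposition 1 then gives

$$0\le F_v\le W,\qquad W(s)=\frac1\kappa\int_0^{(s-c)_+}g^*.$$

Also $\int_c^mF_v\,d\nu=v^*(0+)=d$, so $c<m$.

By the intermediate value theorem, there is $\delta\in(0,m-c]$ such that $F=\min\{W,\gamma\}$, with $\gamma=W(c+\delta)$, satisfies $\int_c^mF\,d\nu=d$. Pointwise, $F$ is the element of $[0,W]$ nearest to $\gamma$, so $(F-\gamma)^2\le(F_v-\gamma)^2$. Integrate this over $(c,m)$ with respect to $\nu$. The linear terms cancel, and we get

$$|F|_\nu\le|F_v|_\nu\le\|v\|\le\|u\|.$$

Let $\hat u=V_F$ and $\theta=h(\|\hat u\|)/\kappa\in(0,1]$. Since $F=0$ on $(0,c]$ and $F>0$ on $(c,m)$, we have $\hat u\le d$, with equality exactly for $s\le c$. By (4), $-h(\|\hat u\|)\Delta\hat u=-\hat w$. So $\hat u$ is a state for (19), and the first part follows.

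For the second part, take the constant function $g=\|w\|_{L^\infty}$. Then $F$ is a multiple of $\min\{(s-c)_+,\delta\}$, and its normalization gives

$$F=\frac d{I_1(\delta)}\min\{(s-c)_+,\delta\}.\tag{21}$$

Hence $\theta\|w\|_{L^\infty}$ equals the expression minimized in (20). Conversely, for every $\delta\in(0,m-c]$, (21) defines a state on $B$ with contact measure $c$ and a load of exactly that amplitude. The expression is continuous in $\delta$ and tends to infinity as $\delta\to0$, so its minimum is attained. □

*Remark 2.* Let $h(t)=a+bt^2$ with $a>0$ and $b\ge0$. For $\delta<m-c$ we have $I_2'=2\delta I_1'>0$. So the derivative of the expression in (20) has the sign of

$$bd^2(2\delta I_1-3I_2)-aI_1^2.$$

If $b=0$, it is optimal to load the whole noncontact region. On the other hand, at $\delta=m-c$,

$$2\delta I_1-3I_2=\int_0^\delta y(2\delta-3y)P(c+y)^{-2}\,dy>0.$$

Indeed, $y(2\delta-3y)$ has integral zero and changes sign once, from positive to negative, while the weight is strictly decreasing. Thus, for large $b$, every minimizer in (20) has $\delta<m-c$. The optimal annular load then leaves an outer shell unloaded, because the tension produced by loading that shell would outweigh the extra deflection.
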